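# Compressed Gradient Tracking with Norm-Sign Compressors: Exact Convergence Threshold and Sharp Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm-sign operator $\|v\|_q\,\mathrm{sign}(v)$ on $\mathbb R^p$ is a leading example of the general compressors admitted by the compressed gradient tracking method (C-GT). We determine how far the convergence theory of C-GT for smooth, strongly convex objectives can be improved for this operator. We allow every $q\in[1,\infty]$ and assume a common step-size and scaling parameter. For even $p\ge4$, linear convergence can be guaranteed if and only if the effective scaling parameter is below $(2/p)^{1/q}$, whereas Euclidean contraction requires it to be below $2/p$. For a fixed network and condition number, C-GT can be tuned to converge at the rate $1-\Omega(1/P)$, where $P=p^{1/q}$ for $1<q\le2$, and $P=\sqrt p$ for $q=1$ and $q\ge2$. The original guarantee is at best $1-\Theta(p^{-2})$. We prove a matching lower bound for every tuning, with two agents, even $p\ge4$, condition number at least $60$ and worst-case initial values. For $q>2$, it rests on exponentially diverging runs in which one coordinate jams the sign bits of all the others.

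## I. Introduction

This paper concerns the decentralized problem
$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is known only to agent $i$, and neighboring agents exchange compressed messages.

Gradient tracking solves (1) at a linear rate when the objectives are smooth and strongly convex [3], [4]. Compressing the difference between a variable and a reference point makes the compression error vanish along the run [5]–[7]. Liao, Li, Huang and Pu [1] combined the two ideas in C-GT. Their analysis needs only some rescaling of the compressor to be contractive in the Euclidean norm. It therefore covers the norm-sign operator, which is neither unbiased nor contractive. They also suggest that actually applying the rescaling may slow the method down, and they observe this for $q=\infty$ in [2].

The Euclidean contraction parameter $\delta$ of any rescaled norm-sign operator, including the scaled sign of [8], is at most $1/p$. As a result, [1, Theorem 1] needs order $p^3$ iterations per digit of accuracy without rescaling, and order $p^2$ with it, at best. The closely related method BEER [9] reduced the dependence on the compressor to $1/\delta\ge p$. The same factor appears in the noiseless bounds for MoTEF [10] and CED-EF [11]. Lower bounds [12] and tight analyses of error feedback [13] range over a whole class of compressors, so they do not tell us what a particular operator costs. Non-Euclidean error bounds are used in [14], [15] together with a prescribed sequence of decaying scales, and [15] notes that a norm-sign compressor fits that framework. We are not aware of a necessary and sufficient condition, or of matching rate bounds, for C-GT with these compressors.

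We obtain the following results for a common step-size and scaling parameter. The lower bounds use two agents and even $p\ge4$.

- The exact threshold for the effective scaling parameter is $(2/p)^{1/q}$. Below it, the $\ell_q$ norm-sign operator is contractive in $\ell_{2q}$. At or above it, C-GT can stall forever, whatever the step-sizes.
- The best worst-case rate is $1-\Theta(1/P)$, with $P$ as in the abstract, for a fixed condition number of at least $60$. The exponent is discontinuous at $q=1$, where over-relaxation lowers it from $1$ to $1/2$.
- For $q=\infty$, the compressor can halve the $\ell_\infty$ norm of a residual in every dimension. Nevertheless, with this scaling, every fixed pair of step-sizes diverges on some problem of large dimension.
- Rescaling by $1/p$ costs a factor of order at least $\sqrt p$ when $q=\infty$. Omitting the rescaling costs such a factor when $q=1$.

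Section II gives the setting and Section III recalls the algorithm. Section IV contains the analysis and the main results. Section V gives examples, Section VI concludes, and the Appendix contains the remaining proofs.

### A. Notation

The rows of $\mathbf X,\mathbf Y\in\mathbb R^{n\times p}$ are the agents' decision variables and gradient trackers. We write $\mathbf Z_\perp=\mathbf Z-\frac1n\mathbf 1\mathbf 1^\top\mathbf Z$ and $\Delta\mathbf Z^k=\mathbf Z^{k+1}-\mathbf Z^k$. The matrix $\nabla\mathbf F(\mathbf X)$ has rows $\nabla f_i(x_i)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and spectral for mixing matrices. The entrywise product is $\circ$, and $\mathrm{sign}(0)=1$. Given $\rho\in(0,1]$ and a horizon $N$, a sequence has the norm
$$|\mathbf Z|_\rho=\Big(\sum_{k=0}^N\rho^{-2k}\|\mathbf Z^k\|^2\Big)^{1/2}.$$

## II. Problem Formulation

### A. Preliminaries

**Assumption 1.** The mixing matrix $\mathbf W$ is nonnegative and doubly stochastic, and $s:=1-\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|>0$.

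**Assumption 2.** Each $f_i$ is $\mu_i$-strongly convex and has an $L$-Lipschitz gradient.

Let $\mu=\frac1n\sum_i\mu_i$ and $\kappa=L/\mu$, and let the row vector $x^*$ solve (1). The *two-agent network* has $n=2$ and $\mathbf W=\frac12\mathbf 1\mathbf 1^\top$, so that $s=1$.

### B. Compression Methods

Let $p\ge2$, $q\in[1,\infty]$ and $r\ge1$. We consider
$$\mathcal C(v)=\frac{\|v\|_q}{r}\,\mathrm{sign}(v).\tag{2}$$
A message consists of $p$ bits and one real number. The unscaled operator has $r=1$.

**Remark 1.** For a coordinate vector $v$ and any $t>0$,
$$\big\|t\|v\|_q\,\mathrm{sign}(v)-v\big\|^2=1-2t+pt^2\ge1-1/p.$$
Thus a contraction factor $1-\delta$ in the squared Euclidean norm requires $t<2/p$ and $\delta\le1/p$. The relative error constant $C$ of [1] is at least $1-1/p$, and at least $p-1$ when $r=1$. The step-sizes in [1, Theorem 1] are $O(\delta^2/C)$, which gives the orders quoted above.

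## III. The Compressed Gradient Tracking Algorithm

A *tuning* consists of $r\ge1$, a scaling parameter $\alpha\in(0,1]$, a consensus step-size $\gamma\in(0,1]$ and a step-size $\eta>0$. As in [1, Theorem 1], both variables use the same $\alpha$.

**Algorithm 1 (C-GT [1]).** Choose any $\mathbf X^0,\mathbf H_x^0,\mathbf H_y^0$ and set $\mathbf Y^0=\nabla\mathbf F(\mathbf X^0)$. At iteration $k$, for $(\mathbf Z,\mathbf H)=(\mathbf X,\mathbf H_x)$ and $(\mathbf Y,\mathbf H_y)$, compute row by row
$$\widehat{\mathbf Z}^k=\mathbf H^k+\mathcal C(\mathbf Z^k-\mathbf H^k),\qquad \mathbf H^{k+1}=\mathbf H^k+\alpha\,\mathcal C(\mathbf Z^k-\mathbf H^k).\tag{3}$$
Then update
$$\mathbf X^{k+1}=\mathbf X^k-\gamma(\mathbf I-\mathbf W)\widehat{\mathbf X}^k-\eta\mathbf Y^k,\tag{4}$$
$$\mathbf Y^{k+1}=\mathbf Y^k-\gamma(\mathbf I-\mathbf W)\widehat{\mathbf Y}^k+\nabla\mathbf F(\mathbf X^{k+1})-\nabla\mathbf F(\mathbf X^k).\tag{5}$$

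We call $\lambda=\alpha/r$ the *effective scaling parameter*. Define
$$\lambda_*=\Big(\frac2p\Big)^{1/q},\qquad \beta=\lambda p^{1/q},\qquad P=\begin{cases}p^{1/q},&1<q\le2,\\ \sqrt p,&q=1\text{ or }q\ge2.\end{cases}$$
Each row $v^k$ of the residual $\mathbf Z^k-\mathbf H^k$ obeys
$$v^{k+1}=\mathcal T(v^k)+\Delta z^k,\qquad \mathcal T(v):=v-\lambda\|v\|_q\,\mathrm{sign}(v).\tag{6}$$
The map $\mathcal T$ moves all coordinates by the same amount. One large coordinate can therefore make the signs of the others alternate, as in the idle pattern of delta modulation. Those signs then carry no information.

We study guarantees of the form
$$\|\mathbf X^k-\mathbf 1x^*\|\le A\rho^k\,\Omega_0\quad\text{for all }k\ge0,\tag{7}$$
where
$$\Omega_0=\|\mathbf X^0-\mathbf 1x^*\|+\|\mathbf X^0-\mathbf H_x^0\|+\big(\|\mathbf Y^0\|+\|\mathbf Y^0-\mathbf H_y^0\|\big)/L.$$
The *worst-case rate* $\rho_*$ of a tuning is the infimum of the $\rho>0$ for which one finite $A$ makes (7) hold on the two-agent network, for all $\mu$-strongly convex, $L$-smooth $f_1,f_2$ and all initial values. The constant $A$ may depend on $p,q,\mu,L$ and the tuning.

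## IV. Convergence Analysis

The upper bounds come from controlling how well (3) follows a moving signal. The starting point is a contraction in a norm different from the one that is transmitted.

**Lemma 1.** For $q<\infty$,
$$\|\mathcal T(v)\|_{2q}^{2q}\le\|v\|_{2q}^{2q}-\lambda^q(2-p\lambda^q)\|v\|_q^{2q}.$$
For $q=\infty$, $\|\mathcal T(v)\|_\infty\le\max\{\lambda,1-\lambda\}\|v\|_\infty$.

*Proof.* Put $\tau=\lambda\|v\|_q$ and $u_j=|v_j|$. Then $|\mathcal T(v)_j|=|u_j-\tau|$, which settles $q=\infty$. For finite $q$, square the inequality $|u_j-\tau|^q\le|u_j^q-\tau^q|$ and sum over $j$. ∎

Say that (3) has *gain* $K\ge2$ if
$$|\mathbf Z-\widehat{\mathbf Z}|_\rho\le K|\Delta\mathbf Z|_\rho+K\|\mathbf Z^0-\mathbf H^0\|\tag{8}$$
for every sequence $\mathbf Z$, every $\mathbf H^0$, every $N$ and every $\rho\in[1-1/K,1]$.

**Lemma 2.** If $\lambda<\lambda_*$, then (3) has finite gain. It has gain $128P$ when
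$$(r,\alpha)=\begin{cases}\big(p^{1/q},\ \tfrac12\big),&q>1,\\[2pt] \big(\tfrac p2,\ 1-\tfrac1{2\sqrt p}\big),&q=1.\end{cases}\tag{9}$$

*Proof.* Given in Appendix B. ∎

**Lemma 3.** Suppose that Assumptions 1 and 2 hold and that (3) has gain $K$. Let $J=2$ if $\mathbf W$ is symmetric, and $J=4/s$ otherwise. There are absolute constants $c_1,c_2>0$ such that the step-sizes
$$\gamma=\frac{c_1}{JK},\qquad \eta=\frac{c_2\gamma s}{JL}\tag{10}$$
give (7) with $\rho=1-\eta\mu/8$ and with $A$ polynomial in $K$, $\kappa$ and $1/s$.

*Proof.* Given in Appendix C. ∎

The next three lemmas concern the two-agent network, with $L=5$ and $\mu\le1/12$. Since $\mathcal C$ is positively homogeneous, scaling the objectives and $1/\eta$ reduces every case with $\kappa\ge60$ to this one.

**Lemma 4.** Let $p\ge4$ be even.

(a) If $\lambda\ge\lambda_*$, there are quadratic objectives and a point $\mathbf X^0\ne\mathbf 1x^*$ such that the run with $\mathbf H_x^0=\mathbf H_y^0=0$ has $\mathbf X^k=\mathbf X^0$ for all $k$, $\gamma$ and $\eta$.

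(b) If $\lambda<\lambda_*$, then $1-\rho_*\le20\lambda/(2-2^{1/q})^2$ for $q>1$, and $1-\rho_*\le\sqrt{40/p}$ for $q=1$.

*Proof.* Given in Appendix D. ∎

**Lemma 5.** The following bounds hold.

(a) $\rho_*\ge\max\{|1-\eta|,|1-5\eta|\}$.

(b) If $8\gamma^2/\eta\le\lambda$, then $1-\rho_*\le4\gamma^2/\eta$.

(c) If $r=1$ and $q<\infty$, then $1-\rho_*\le\lambda$.

*Proof.* Given in Appendix E. ∎

For $q>2$, these bounds leave room for rates faster than $1-\Theta(p^{-1/2})$. The key lemma shows that the tunings which could attain such rates diverge.

**Lemma 6.** For each $q\in(2,\infty]$ there is a constant $\Lambda_q$ with the following property. Suppose that $\lambda<\lambda_*$, $\eta\le1$ and
$$M:=\min\{\lambda,\ \eta,\ \gamma^2/\eta\}\ge\Lambda_q/\sqrt p.$$
Then there are $\frac1{12}$-strongly convex, $5$-smooth functions $f_1,f_2$ and initial values $\mathbf X^0,\mathbf H_x^0,\mathbf H_y^0$ for which $\|\mathbf X^k_\perp\|$ grows geometrically.

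*Proof.* Given in Appendix F. ∎

### A. Main Results

**Theorem 1 (exact threshold).** If $\lambda<(2/p)^{1/q}$, then under Assumptions 1 and 2, C-GT converges linearly for suitable step-sizes that depend only on $p,q,r,\alpha,s,L$. If $\lambda\ge(2/p)^{1/q}$ and $p\ge4$ is even, there are a two-agent quadratic problem and initial values for which no step-sizes make C-GT converge to the solution.

*Proof.* Combine Lemmas 2 and 3 with Lemma 4(a). ∎

**Theorem 2 (upper bound).** Under Assumptions 1 and 2, use the tuning (9)–(10) with $K=128P$. Then (7) holds with $A$ polynomial in $p,\kappa,1/s$ and
$$\rho=1-\frac{cs}{\kappa P}\ \text{ for symmetric }\mathbf W,\qquad \rho=1-\frac{cs^3}{\kappa P}\ \text{ in general},$$
where $c>0$ is an absolute constant.

*Proof.* Insert the gain from Lemma 2 into Lemma 3. ∎

**Theorem 3 (lower bound).** For each $q\in[1,\infty]$ there is a constant $C_q$ such that, for all even $p\ge4$ and all $\kappa\ge60$, every tuning has $\rho_*\ge1-C_q/P$. Consequently, on the two-agent network,
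$$\frac{c}{\kappa P}\ \le\ \sup_{r,\alpha,\gamma,\eta}\,(1-\rho_*)\ \le\ \frac{C_q}{P}.$$

*Proof.* If $\lambda\ge\lambda_*$ or $\eta>1$, then $\rho_*\ge1$ by Lemma 4(a) or Lemma 5(a). Assume that neither holds. For $q\le2$, the claim follows from Lemma 4(b) and $\lambda<2p^{-1/q}$.

For $q>2$, Lemmas 4(b) and 5(a) give $1-\rho_*=O(\min\{\lambda,\eta\})$. Either $\lambda<8\gamma^2/\eta$ or Lemma 5(b) applies, so $1-\rho_*=O(M)$ with a constant depending on $q$. This suffices if $M<\Lambda_q/\sqrt p$. Otherwise Lemma 6 gives $\rho_*>1$. The left inequality is Theorem 2. ∎

**Remark 2.** The effect of rescaling depends on $q$. In the setting of Theorem 3, take $q=\infty$. The optimal order $p^{-1/2}$ is attained with $r=1$, while the choice $r=p$ used in [2] gives $1-\rho_*\le20/p$ by Lemma 4(b). This confirms, in the worst case, the effect observed there. For $q=1$ the comparison is reversed: $r=1$ gives $1-\rho_*\le2/p$ by Lemmas 4(a) and 5(c), while $r=p/2$ attains the order $p^{-1/2}$.

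**Remark 3.** For $q=1$, the tuning (9) has $\lambda=(2-p^{-1/2})/p$. This is almost twice the value that minimizes the one-step Euclidean error, in analogy with successive over-relaxation. For fixed $q>1$, the threshold $\beta<2^{1/q}$ keeps $\beta$ away from $2$, which explains the jump in the exponent.

**Remark 4.** Theorem 3 concerns Algorithm 1 with the operator (2), and its instances may depend on the tuning. Those of Lemma 6 use nonzero initial reference points, as [1] permits. The theorem does not cover agent-dependent step-sizes or different values of $\alpha$ for the two variables. Nor does it cover other one-bit schemes, such as those based on random rotations [16].

## V. Examples

The stall in Theorem 1 can be checked by hand. Take $p=4$, $q=1$, $r=2$ and $\alpha=1$, so that $\lambda=\lambda_*$. Let
$$x_1^0=(3,1,3,1),\qquad x_2^0=(1,3,1,3),\qquad f_i(x)=\tfrac12\|x-x_i^0\|^2,$$
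with zero reference points. Both agents send $4\cdot\mathbf 1$, then both send $-4\cdot\mathbf 1$, and the cycle repeats. The trackers stay at zero, and neither agent moves toward $x^*=2\cdot\mathbf 1$.

For divergence, take $q=\infty$, $r=1$ and $\alpha=1/2$. The map $\mathcal T$ at least halves the $\ell_\infty$ norm in every dimension. Yet for any $\gamma=\eta\le1/2$, Lemma 6 gives a diverging problem of condition number at most $60$ once $p\ge(\Lambda_\infty/\eta)^2$.

## VI. Conclusions

For C-GT with norm-sign compression and common parameters, we have found the exact convergence threshold in even dimensions $p\ge4$ and the optimal exponent of the dimension. Euclidean contraction understates the attainable rate for every $q$, and the admissible scaling for every $q>1$. On the other hand, no choice of norm or tuning removes a worst-case factor $\sqrt p$. The sharp joint dependence on $p$, $\kappa$ and $s$ is not determined here.

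## Appendix

Auxiliary symbols are local to each subsection.

### A. Supplementary Lemmas

**Lemma 7.** If nonnegative sequences satisfy $a_{k+1}\le\theta a_k+b_k$ with $0\le\theta<\rho\le1$, then $|a|_\rho\le(a_0+|b|_\rho)/(\rho-\theta)$.

This follows by unrolling the recursion and applying Young's convolution inequality.

**Lemma 8 (Poincaré–Miranda [17]).** Let $\Psi$ be a continuous map from a closed box in $\mathbb R^l$ to $\mathbb R^l$. Suppose that each $\Psi_j$ is nonpositive on one of the two faces normal to the $j$-th axis and nonnegative on the other. Then $\Psi$ has a zero.

### B. Proof of Lemma 2

It suffices to treat one row, since Minkowski's inequality then combines the rows. Write $\tau=\lambda\|v\|_q$ and $u=(|v_j|)_j$.

*1) Finite gain.* If $\lambda<\lambda_*$, Lemma 1 and $\|v\|_q\ge\|v\|_{2q}$ give $\|\mathcal T(v)\|_{2q}\le\theta\|v\|_{2q}$ for some $\theta<1$. Apply Lemma 7 to (6). Since $z-\hat z=v-\mathcal C(v)$, equivalence of norms gives (8) for large $K$.

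*2) The tuning for $q>1$.* Here $\beta=1/2$. Define
$$g(t)=\lambda\|(u-t\mathbf 1)_+\|_q\quad(t\in\mathbb R),\qquad V(v)=\int_0^\infty g(t)\,dt.$$
The function $g$ is nonincreasing and $\frac12$-Lipschitz, and $g(0)=\tau$. Hence
$$V(v)\le\tau\|v\|_\infty\le\min\{\tau^2/\lambda,\ \|v\|^2/2\},\qquad \int_0^t g\ge\tau t-t^2/4\quad(t\in\mathbb R).$$
Let $v'=\mathcal T(v)+\Delta z$ and $d=\|\Delta z\|$. Since $|v'_j|\le\max\{u_j-\tau+d,\ \tau+d\}$,
$$(|v'_j|-t)_+\le(u_j-t-\tau+d)_+ +(\tau+d-t)_+.$$
Taking norms and integrating over $t\ge0$ gives
$$\begin{aligned}V(v')&\le V(v)-\int_0^{\tau-d}g+\frac{(\tau+d)^2}4\le V(v)-\frac{\tau^2}2+\tau d+\frac{d^2}2\\ &\le\Big(1-\frac\lambda8\Big)V(v)-\frac{\tau^2}8+\frac32d^2.\end{aligned}$$
For $\rho\ge1-1/(128P)$ we have $\rho^2\ge1-\lambda/8$. Multiplying by $\rho^{-2k}$ and summing yields
$$|\tau|_\rho^2\le4\|v^0\|^2+12|\Delta z|_\rho^2.$$
Finally, $\|v\|\le p^{(1/2-1/q)_+}\tau/\lambda=2P\tau$ and $\|\mathcal C(v)\|=2\sqrt p\,\tau$. Thus $\|z-\hat z\|\le4P\tau$, and (8) follows.

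*3) The tuning for $q=1$.* Put $\epsilon=p^{-1/2}$, so that $\beta=2-\epsilon$. Let $a=\|v\|$ and $b=\epsilon\|v\|_1\le a$, and let $a',b'$ be the same quantities for $\mathcal T(v)$. Then $\tau=\beta\epsilon b$, and expanding the square gives
$$a^2-a'^2=\beta(2-\beta)b^2\ge\epsilon b^2.$$
Also,
$$\|\mathcal T(v)\|_1=(\beta-1)\|v\|_1+2\|(u-\tau\mathbf 1)_+\|_1,$$
and $\|(u-\tau\mathbf 1)_+\|_1\ge\|(u-\tau\mathbf 1)_+\|\ge a-\sqrt p\,\tau\ge a-2b$. Therefore $b'\ge b+\epsilon(2a-5b)$. Since $(a-a')b'\le a^2-a'^2$,
$$a'b'\ge ab+\epsilon a(2a-5b)-(a^2-a'^2).$$
Define $U(v)=(a^2-ab/8)^{1/2}\in[\sqrt{7/8}\,a,\ a]$. These inequalities give
$$U(\mathcal T(v))^2\le U(v)^2-\frac\epsilon8(7b^2-5ab+2a^2)\le\Big(1-\frac\epsilon8\Big)U(v)^2,$$
because $7b^2-5ab+a^2\ge0$.

On the cone $0\le b\le a$, the partial derivatives of $U$ in $a$ and $b$ have absolute values at most $1.1$ and $0.1$. Both $a$ and $b$ are $1$-Lipschitz in $v$, so $U$ is $2$-Lipschitz. Hence
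$$U(v^{k+1})\le(1-\epsilon/16)U(v^k)+2\|\Delta z^k\|.$$
For $r=p/2$ we have $\|z-\hat z\|=\|v\|\le2U(v)$. Lemma 7 now gives (8) with $K=128\sqrt p$. ∎

### C. Proof of Lemma 3

We use a small-gain argument in weighted sequence norms, a technique applied to gradient tracking in [3]. Normalize $L=1$. Let $\mathbf L=\mathbf I-\mathbf W$, $\mathbf E_x=\mathbf X-\widehat{\mathbf X}$, $\mathbf E_y=\mathbf Y-\widehat{\mathbf Y}$ and $\mathbf G=\nabla\mathbf F(\mathbf X)-\nabla\mathbf F(\mathbf 1x^*)$.

We drop the subscript $\rho$. The notation $a\lesssim b$ means $a\le Cb+R_0$, where $C$ is an absolute constant independent of $c_1,c_2$, and $R_0$ is $\Omega_0$ times a polynomial in $K,\kappa,1/s$. For small $c_1,c_2$ we have $\gamma,\eta\le1/4$ and $1-\rho\le\min\{\gamma s/2,1/K\}$.

*1) The mixing step.* Suppose that $\mathbf Z^{k+1}=(\mathbf I-\gamma\mathbf L)\mathbf Z^k+\mathbf B^k$, where all matrices have zero column sums. Lemma 7 gives $|\mathbf Z|\le2(|\mathbf B|+\|\mathbf Z^0\|)/(\gamma s)$.

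When $\mathbf Z^0=0$, we also have $|\gamma\mathbf L\mathbf Z|\le J|\mathbf B|$. In general this follows from $\|\mathbf L\|\le2$. For symmetric $\mathbf W$, each eigenvalue $\ell\in[s,2]$ of $\mathbf L$ contributes the factor $\gamma\ell/(\rho-1+\gamma\ell)\le2$. Since $\mathbf L$ commutes with the recursion, an input $\gamma\mathbf L\mathbf B$ likewise produces an output of norm at most $J|\mathbf B|$.

*2) Consensus error.* The matrix $\mathbf U=\mathbf Y-\mathbf G$ has zero column sums, and
$$\begin{aligned}\mathbf U^{k+1}&=(\mathbf I-\gamma\mathbf L)\mathbf U^k+\gamma\mathbf L(\mathbf E_y^k-\mathbf G^k),\\ \mathbf X_\perp^{k+1}&=(\mathbf I-\gamma\mathbf L)\mathbf X_\perp^k+\gamma\mathbf L\mathbf E_x^k-\eta\mathbf Y_\perp^k.\end{aligned}$$
The first recursion gives $|\mathbf Y|\lesssim J(|\mathbf E_y|+|\mathbf G|)$. By (5) and (8),
$$|\mathbf E_y|\lesssim\gamma JK(|\mathbf E_y|+|\mathbf G|)+K|\Delta\mathbf X|.$$
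The second recursion, together with (4) and (8), gives
$$|\Delta\mathbf X|\lesssim\gamma JK|\Delta\mathbf X|+J\eta|\mathbf Y|.$$
Since $\gamma JK=c_1$ is small, we obtain $|\mathbf E_y|\lesssim|\mathbf G|+K|\Delta\mathbf X|$ and $|\Delta\mathbf X|\lesssim J\eta|\mathbf Y|$. Thus $|\mathbf Y|\lesssim J|\mathbf G|+J^2K\eta|\mathbf Y|$. As $J^2K\eta=c_1c_2s$ is small, $|\mathbf Y|\lesssim J|\mathbf G|$. Using $sJ\le4$,
$$|\mathbf X_\perp|\lesssim J|\mathbf E_x|+\frac{\eta}{\gamma s}|\mathbf Y|\lesssim\Big(J^2K\eta+\frac\eta{\gamma s}\Big)J|\mathbf G|\lesssim c_2|\mathbf G|.$$
For small $c_2$ we conclude that
$$|\mathbf X_\perp|\le|\mathbf G|/8+R_0.\tag{11}$$

*3) Optimization error.* Let $o_k=n\|\frac1n\mathbf 1^\top\mathbf X^k-x^*\|^2$. The average iterate moves by $-\frac\eta n\mathbf 1^\top\mathbf G^k$, so
$$o_{k+1}\le o_k-2\eta\langle\mathbf G^k,\mathbf X^k-\mathbf 1x^*-\mathbf X^k_\perp\rangle+\eta^2\|\mathbf G^k\|^2.$$
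The product $\langle\mathbf G^k,\mathbf X^k-\mathbf 1x^*\rangle$ is at least $\|\mathbf G^k\|^2$ by cocoercivity, and at least $\mu o_k/2-\|\mathbf X_\perp^k\|^2$ by strong convexity. Using each bound once gives
$$o_{k+1}\le(1-\eta\mu/2)o_k-\tfrac\eta2\|\mathbf G^k\|^2+5\eta\|\mathbf X_\perp^k\|^2.$$
Multiply by $\rho^{-2k}$ and sum. By (11) and $\rho^2\ge1-\eta\mu/4$,
$$\frac{\eta\mu}4\sum_{k=0}^N\rho^{-2k}o_k+\frac\eta4|\mathbf G|^2\le o_0+10\eta R_0^2.$$
This bound and (11) hold for every $N$, which proves (7). ∎

### D. Proof of Lemma 4

Take $f_i(x)=\frac12\|x-x_i^0\|^2$ and zero reference points. As long as the two agents send identical messages, $\mathbf Y^k=0$, $\mathbf X^k=\mathbf X^0$, and their residuals evolve by $\mathcal T$. In each construction below, the two residuals differ by swaps of coordinates that have the same sign. Their messages are therefore identical. Let $\tau$ denote $\lambda$ times their common $\ell_q$ norm.

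*1) Part (a).* For $q<\infty$, let the first residual repeat the pair $(a+m,a-m)$ and the second repeat $(a-m,a+m)$, where $|a|>m>0$. Then
$$\tau=\frac\lambda{\lambda_*}\big((|a|+m)^q+(|a|-m)^q\big)^{1/q}>|a|+m.$$
The next residuals have the same form, with $|a'|=\tau-|a|>m$. The messages thus agree forever.

For $q=\infty$, necessarily $\lambda=1$. Give both agents the first two coordinates $(0,-1)$, which alternate with $(-1,0)$. Fill the rest with pairs as above, using $a=1/2$ and $m=1/4$. Then $\tau=1$ and $a'=-a$ at every step.

*2) Part (b).* Put $\theta=\min\{1,2-\beta\}>0$, and suppose first that $20\lambda\le\theta^2$. Let the residuals be $(a\pm m,\ a\mp m,\ w,\dots,w)$, starting from $a=1$ and $w=0$. While $a>m$,
$$a'=a-\tau,\qquad |w'|=\big||w|-\tau\big|,\qquad \tau\le2\lambda a+\beta|w|.$$
We claim that $|w|\le B\lambda a$ is preserved, where $B=4/\theta$. This bound implies $\tau\le10\lambda a/\theta$. If $\tau\le|w|$, then $|w'|\le B\lambda a'$ because $B\lambda\le1$. Otherwise,
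$$|w'|\le\big(2+(1-\theta)B\big)\lambda a=(B-2)\lambda a\le(B-40\lambda/\theta^2)\lambda a\le B\lambda a'.$$
This proves the claim. Hence $a'\ge\rho_0a$, where $\rho_0=1-10\lambda/\theta$.

Given $k$, choose $m=\rho_0^k/2$. Then $\|\mathbf X^k-\mathbf 1x^*\|=2m=\rho_0^k$, while $\Omega_0\le4$. Therefore
$$1-\rho_*\le10\lambda/\theta\quad\text{whenever }20\lambda\le\theta^2.\tag{12}$$
Since $\rho_*\ge0$, the bound $1-\rho_*\le20\lambda/\theta^2$ holds in all cases. For $q>1$ we have $\theta\ge2-2^{1/q}$, which gives the assertion.

For $q=1$ and $20\lambda\le\theta^2$, (12) gives $1-\rho_*\le\sqrt{5\lambda}\le\sqrt{10/p}$. Otherwise $\theta<\sqrt{40/p}$, and it suffices to show $1-\rho_*\le\theta$. This is trivial if $\theta=1$. If $\theta=2-\beta<1$, use the repeated pairs of part (a), starting from $a=1$. They have $\tau=\beta|a|$ and $|a'|=(1-\theta)|a|$. Choosing $m=(1-\theta)^k/2$ as before completes the proof. ∎

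### E. Proof of Lemma 5

For (a), give both agents the same initial values and the same objective, either $\frac12\|x\|^2$ or $\frac52\|x\|^2$. Then C-GT is gradient descent.

For (b) and (c), let both objectives have Hessian $\mathbf I$. Let all variables be multiples of $\mathbf 1\in\mathbb R^p$, with opposite signs at the two agents. On such vectors, $\mathcal C$ is multiplication by $\beta/\alpha$. A signal proportional to $(1+\omega)^k$, with reference $h=\beta z/(\beta+\omega)$, satisfies (3) and has
$$\hat z=T(\omega)z,\qquad T(\omega)=\frac{\beta(1+\omega/\alpha)}{\beta+\omega}.$$
Thus (4) and (5) have such a solution with $\mathbf X^0\ne0$ whenever
$$\psi(\omega):=(\omega+\gamma T(\omega))^2+\eta\omega=0.$$
Opposite linear terms in $f_1,f_2$ ensure $\mathbf Y^0=\nabla\mathbf F(\mathbf X^0)$ and keep $x^*=0$. Hence $\rho_*\ge|1+\omega|$. Note that $\psi(0)>0$, and that $\psi<0$ at any negative zero of $\omega+\gamma T(\omega)$.

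For (b), let $w=4\gamma^2/\eta\le\lambda/2$. On $[-w,0]$ we have $0<T\le2$. Either $\omega+\gamma T(\omega)$ vanishes there, or it stays positive and $\psi(-w)<4\gamma^2-\eta w=0$. In both cases $\psi$ has a root in $[-w,0]$.

For (c), we have $\alpha=\lambda<\beta$ and $T(-\alpha)=0$. So $\omega+\gamma T(\omega)$ vanishes in $(-\lambda,0)$, and $\psi$ has a root there. ∎

### F. Proof of Lemma 6

We construct a growing trajectory first, and then objectives that generate it. Constants in $O(\cdot)$ and $\asymp$ depend only on $q$. In Steps 1–4 they do not depend on the constants $B_1,B,\epsilon,\tau_x$ chosen there.

Put $d=p-1$, which is large when $\Lambda_q$ is large. Write vectors in $\mathbb R\times\mathbb R^d$. Label the agents by $\iota=\pm1$, and set $\sigma=\iota(-1)^k$. Step 3 will fix $e\in\{0,1\}$ and $\omega\in(0,1/10]$. Define
$$R=1+\omega,\qquad \frac1{\hat\omega}=\frac1\omega+\frac1\alpha,\qquad \chi=\frac1\alpha-\frac1{2+\omega}\in\Big(0,\frac1\lambda\Big).$$
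Let $N_0=p\lambda^q<2$ for finite $q$, and $N_0=0$ for $q=\infty$.

*1) Solutions of (3) with prescribed signs.* Call $(\tau,c,m)\in(0,\infty)\times\mathbb R\times\mathbb R^d$ *admissible* if $|c|,\|m\|_\infty\le\theta_q\tau$, where $\theta_q\le1/20$ is a small constant. Put $a=\tau/(2+\omega)$ and $t_\pm=\tau\pm\hat\omega c$. Define $v_\pm>0$ by
$$\lambda\|(v_\pm,\ a\mathbf 1\pm m)\|_q=t_\pm.\tag{13}$$
Since $\beta<\sqrt2$, we have $\lambda\|a\mathbf 1\pm m\|_q\le0.9\,t_\pm$. Hence $v_\pm$ exist, depend continuously on the triple, and satisfy $0.1\,t_\pm\le\lambda v_\pm\le t_\pm$.

For $\xi\in\{\pm1\}^d$, set
$$z=\frac\tau\omega+\frac{v_++v_-}2,\qquad \tilde z=\frac{v_+-v_-}2-\frac{\hat\omega c}{2+\omega},\qquad b=\xi\circ\Big(m+\frac{\hat\omega c}\omega\mathbf 1\Big).$$
Consider the rows
$$\begin{aligned}\mathbf Z_\iota^k&=R^k\big(\iota^e(z+\sigma\tilde z),\ \iota b\big),\\ \mathbf H_\iota^k&=R^k\Big(\iota^e\Big(\frac\tau\omega-\frac{\sigma\hat\omega c}{2+\omega}\Big),\ \iota\Big(\frac{\hat\omega c}\omega-\sigma a\Big)\xi\Big).\end{aligned}\tag{14}$$
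Since $\Delta(R^k)=\omega R^k$ and $\Delta(\sigma R^k)=-(2+\omega)\sigma R^k$, we find
$$\mathbf Z_\iota^k-\mathbf H_\iota^k=R^k\big(\iota^ev_\sigma,\ (-1)^k\xi\circ(a\mathbf 1+\sigma m)\big),\qquad \Delta\mathbf H_\iota^k=R^kt_\sigma\big(\iota^e,\ (-1)^k\xi\big).$$
The entries of $a\mathbf 1+\sigma m$ are positive. By (13), these sequences therefore satisfy (3).

Now $\widehat{\mathbf Z}=\mathbf H+\Delta\mathbf H/\alpha$, and $\mathbf I-\mathbf W$ extracts the part that is odd in $\iota$. Hence
$$\big((\mathbf I-\mathbf W)\widehat{\mathbf Z}^k\big)_\iota=R^k\Big(\iota^e\Big[\frac{e\tau}{\hat\omega}+(1-e)\sigma\chi\hat\omega c\Big],\ \iota c\,\xi\Big).\tag{15}$$
No residual entry is zero, so negating the first coordinate throughout gives another solution.

We need two estimates:
$$z\asymp\tau\Big(\frac1\omega+\frac1\lambda\Big),\qquad \lambda\tilde z=A\hat\omega c-N\Phi(m).\tag{16}$$
Here $1-\lambda/(2+\omega)\le A=O(1)$ and $N\asymp N_0$. Moreover, $\Phi(m)=\frac1d\sum_j\phi(m_j)$, where $\phi$ is odd and $|\phi(x)-x|\le|x|/1000$ for $|x|\le\theta_q\tau$.

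The first estimate follows from $v_\pm\asymp\tau/\lambda$. For $q=\infty$, the second follows from $\lambda v_\pm=t_\pm$, with $\phi(x)=x$. For finite $q$, take
$$\phi(x)=\frac{(a+x)^q-(a-x)^q}{2qa^{q-1}},$$
which has the stated properties if $\theta_q$ is small. Let $[x,y]$ be the divided difference of the $q$-th power, which increases in both positive arguments. Subtracting the $q$-th powers of the two equations (13) gives
$$\frac{\lambda(v_+-v_-)}2=\frac{[t_+,t_-]\,\hat\omega c-qd\lambda^qa^{q-1}\Phi(m)}{[\lambda v_+,\lambda v_-]}.$$
Both divided differences are of order $\tau^{q-1}$, and $[t_+,t_-]\ge[\lambda v_+,\lambda v_-]$. This proves (16).

*2) The update equations.* Let $(\mathbf X,\mathbf H_x)$ be (14) with triple $(\tau_x,c_x,m_x)$ and sign vector $\mathbf 1$. Let $(\mathbf Y,\mathbf H_y)$ be (14) with triple $(\tau_y,c_y,m_y)$, sign vector $\xi$ and negated first coordinate. Fix $c_y=\omega/\gamma$. By (15), equation (4) holds if
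$$\eta b_y=-\omega b_x-\gamma c_x\mathbf 1,\tag{17}$$
$$\eta z_y=\omega z_x+e\gamma\tau_x/\hat\omega,\tag{18}$$
$$\eta\tilde z_y+D=0,\qquad D:=(2+\omega)\tilde z_x-(1-e)\gamma\chi\hat\omega c_x.\tag{19}$$
By (16),
$$\lambda D=A'\hat\omega c_x-N'\Phi(m_x),\qquad \tfrac13\le A'=O(1),\qquad N'\asymp N_0.\tag{20}$$
Indeed, $A'\ge2-\lambda-\lambda\chi\ge1-2\lambda/3$, because $\lambda\le\alpha$.

Equation (5) holds if the gradient of agent $\iota$ at time $k$ equals, up to a vector independent of $k$,
$$G_\iota^k=R^k\big(-\iota^e(g+\sigma\tilde g),\ \iota(b_y+\xi)\big),\tag{21}$$
where
$$g=z_y+\frac{e\gamma\tau_y}{\omega\hat\omega},\qquad \tilde g=\tilde z_y-\frac{(1-e)\chi\hat\omega\omega}{2+\omega}.$$

*3) The growth rate.* Let $\epsilon\le1/10$ be a small constant, and define
$$T(\omega)=\frac{1/\omega+1/\alpha}{1/\omega+1/\lambda}\in\Big[\frac\lambda{\lambda+\omega},\ 1\Big].$$
If $\eta\le\gamma$, take $e=0$ and $\omega=\epsilon\eta$. If $\eta>\gamma$, take $e=1$ and let $\omega$ solve $\eta\omega=\epsilon\gamma^2T(\omega)^2$. A solution exists in $(0,\epsilon\gamma^2/\eta]$ by continuity, and it satisfies $\omega>\lambda$ or $T(\omega)\ge1/2$. In both cases,
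$$\epsilon M/4\le\omega\le\epsilon\min\{\eta,\gamma^2/\eta\}\le\epsilon\gamma.$$
Put $\nu=\omega+e\gamma T(\omega)$ and $u=\omega/\gamma+\omega/\eta$. Then
$$u\le2\epsilon,\qquad \eta u/\gamma\le2\epsilon,\qquad u\le2\nu/\eta,\qquad \nu^2\le4\eta\omega/\epsilon.\tag{22}$$
For $e=0$ these are immediate. For $e=1$, the last two follow from $\omega\le\eta\omega/\gamma\le\gamma T(\omega)$.

*4) Solving (17)–(19).* Let $\zeta\in\{0,\pm1\}^d$ have $\lfloor d/2\rfloor$ entries equal to $1$ and equally many equal to $-1$. Let $\xi$ equal $-1$ on $\lfloor d/4\rfloor$ of the latter coordinates, and $1$ elsewhere. Then
$$\tfrac1d\langle\xi,\mathbf 1\rangle\ge\tfrac12,\qquad \tfrac1d\langle\xi,\zeta\rangle=\tfrac12+O(1/d).$$
Take $m_x=\zeta+t\mathbf 1$. The unknowns range over the box
$$|t|\le\frac1{100},\qquad |c_x|\le\frac{B\eta u}\gamma,\qquad \frac{\tau_x\nu}{C\eta}\le\tau_y\le\frac{C\tau_x\nu}\eta.$$
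The constants are chosen in the order $C,B_1,B,\epsilon,\tau_x$, with $B\ge\max\{B_1,10\}$ and $2(B+2)\epsilon\le1/100$.

By (22), $|c_x|\le1/100$ and $\|b_x-\zeta\|_\infty\le1/50$. Define $b_y$ by (17), so that $\|b_y\|_\infty\le(B+2)u\le1/100$. This determines $m_y=\xi\circ b_y-(\hat\omega c_y/\omega)\mathbf 1$, which satisfies
$$\|m_y+(\gamma c_x/\eta)\xi\|_\infty\le2u.\tag{23}$$
In particular, $c_y$ and $\|m_y\|_\infty$ are at most $(B+2)u\le2(B+2)\nu/\eta$. A large constant $\tau_x$ therefore makes both triples admissible on the whole box.

By (16), the two sides of (18) have orders $\eta\tau_y(1/\omega+1/\lambda)$ and $\nu\tau_x(1/\omega+1/\lambda)$. For large $C$, their difference has opposite signs on the two $\tau_y$-faces. For (19) there are two cases.

*Case 1: $N_0\le\hat\omega/(B_1+2)$.* Fix $t=0$, so that $\Phi(m_x)=0$, and restrict to $|c_x|\le B_1\eta u$. By (23), $\|m_y\|_\infty\le(B_1+2)u$. Hence (16) gives $\lambda|\tilde z_y|=O(\hat\omega u)$, with a constant independent of $B_1$. On the faces $c_x=\pm B_1\eta u$, (20) gives $\pm\lambda D\ge B_1\eta\hat\omega u/3$. For large $B_1$, the function $\eta\tilde z_y+D$ thus has opposite signs on these faces. Lemma 8 in $(\tau_y,c_x)$ solves (18) and (19).

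*Case 2: $N_0>\hat\omega/(B_1+2)$.* On the faces $c_x=\pm B\eta u/\gamma$, (23) gives
$$\mp\Phi(m_y)\ge Bu/2-2u-(B+2)u/1000\ge Bu/4.$$
Since $c_y\le u$, (16) yields $\pm\tilde z_y>0$ once $B$ is large. On the faces $t=\pm1/100$, we have $\pm\Phi(m_x)\ge1/200$. Since $|c_x|\le2B\epsilon$, (20) yields $\mp D>0$ once $\epsilon$ is small. Lemma 8 in $(\tau_y,c_x,t)$ gives a point satisfying (18) and $\tilde z_y=D=0$, and hence (19).

*5) The objective functions.* All constants except $\Lambda_q$ are now fixed. By (16), (18) and (22),
$$z_x=O(1/M),\qquad g=O\Big(\frac{\nu z_y}\omega\Big)=O\Big(\frac{\nu^2z_x}{\eta\omega}\Big)=O(1/M).$$
Moreover, $\tilde z_x$, $\tilde z_y$ and $\tilde g$ are $O(\omega/\lambda)$. In Case 1 this follows from $\Phi(m_x)=0$ and the bound on $\tilde z_y$. In Case 2 it follows from $\tilde z_y=D=0$.

Fix an agent $\iota$. Write its iterates and the vectors (21) as
$$x^k=R^k(w+(-1)^k\tilde w),\qquad G^k=R^k(w'+(-1)^k\tilde w').$$
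Recall that $1/M\le\sqrt p/\Lambda_q$. Thus $\|\tilde w\|,\|\tilde w'\|=O(\omega\sqrt p/\Lambda_q)$. For large $\Lambda_q$, the vectors $w$ and $w'$ lie within $\sqrt p/40$ of $\iota(0,\zeta)$ and $\iota(0,\xi)$, respectively. Consequently,
$$0.8p\le\|w\|^2\le1.1p,\qquad \|w'\|^2\le1.1p,\qquad \langle w,w'\rangle\ge0.4p.$$
Treating these vectors as columns, let $S$ be the BFGS update of the identity,
$$S=\mathbf I-\frac{ww^\top}{\|w\|^2}+\frac{w'w'^\top}{\langle w,w'\rangle},$$
so that $Sw=w'$. On a plane containing $w$ and $w'$, it has trace $1+\|w'\|^2/\langle w,w'\rangle\le4$ and determinant $\langle w,w'\rangle/\|w\|^2\ge4/11$. It is the identity on the orthogonal complement. Its eigenvalues therefore lie in $[1/11,4]$.

The remaining discrepancies $E^k=G^k-Sx^k$ have norm $O(\omega R^k\sqrt p/\Lambda_q)$. Put $\varrho_k=\omega R^k\|w\|/8$. For $j>k$ and large $\Lambda_q$,
$$\|x^j-x^k\|\ge R^j\big(\omega\|w\|/R-2\|\tilde w\|\big)>2\varrho_j.$$
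So the balls of radius $\varrho_k$ about $x^k$ are disjoint, and they tend to infinity. Fix a smooth function $\psi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
$$f_\iota(x)=\tfrac12x^\top Sx+\langle\mathbf Y_\iota^0-G^0,x\rangle+\sum_{k\ge0}\psi\Big(\frac{\|x-x^k\|^2}{\varrho_k^2}\Big)\langle E^k,x-x^k\rangle.$$
The Hessian of the sum has spectral norm $O(\sup_k\|E^k\|/\varrho_k)=O(1/\Lambda_q)$, which is below $1/200$ for large $\Lambda_q$. Hence $f_\iota$ is $\frac1{12}$-strongly convex and $5$-smooth.

By construction, $\nabla f_\iota(x^k)=G^k+\mathbf Y_\iota^0-G^0$. Thus $\mathbf Y^0=\nabla\mathbf F(\mathbf X^0)$, and (3)–(5) hold for every $k$. The constructed sequences are a run of C-GT, and
$$\|\mathbf X_\perp^k\|\ge\sqrt2\,\|b_x\|\,(1+\omega)^k.\qquad∎$$
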